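# Equilibrium Content under Top-1 Recommendation Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exposure games model creators who place items in an embedding space to compete for recommendations. Their equilibria have been proposed as a basis for auditing a recommender before deployment. We prove that, under top-1 (hardmax) recommendation with unconstrained embeddings, no algorithm performs such an audit in general. There is a game with two creators and finitely many rational users which has Nash equilibria, none of them computable. Moreover, every nonempty convex subset of a cube that is defined by a recursively enumerable list of linear inequalities is exactly the set of equilibrium content statistics of some game of this kind. In particular, it is undecidable whether all equilibria produce only neutral content or some equilibrium produces only polarized content. These results also hold for the symmetric equilibria of three creators. In our two-creator games, softmax approximations recover the correct statistics as the temperature falls, but no algorithm can find a sufficiently low temperature. The games are specially constructed, and we make no claim about typical user populations.

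## 1 Introduction

Suppose a platform has trained a new recommender and wants to know whether it will push creators toward divisive content. A short experiment will not tell, because creators adapt slowly and all compete for the same audience. Hron et al. (2023) proposed to answer by computation: form a game from the trained user embeddings, find its Nash equilibria (NE), and inspect the content produced there.

They left open how to find these equilibria. Their experiments use local equilibria of softmax games as a substitute. For hardmax games they give two procedures, both for two creators. One discretizes the strategy space, and the other assumes that an equilibrium of finite support exists. They suggest more efficient algorithms as future work.

We show that the general problem has no algorithm at all, whatever the running time. Section 2 describes the equilibria. A finite list of users can force two creators to randomize in a way that encodes infinitely many computations. The scores offered to any single user follow a simple explicit distribution, so the whole difficulty lies in how these scores are combined into items.

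Section 3 draws the consequences for audits. Basic questions about equilibrium content are undecidable, even if an equilibrium is guaranteed to exist and a large constant error is allowed.

### 1.1 Setting and content statistics

An *exposure game* has users $c_1,\dots,c_m\in\mathbb R^d$ of equal weight and $n$ producers. Producer $i$ chooses an item $s_i\in S^{d-1}$ and receives

$$\frac1m\sum_{k=1}^m\frac{\exp(\langle c_k,s_i\rangle/\tau)}{\sum_{i'}\exp(\langle c_k,s_{i'}\rangle/\tau)} .$$

The *hardmax* game is the case $\tau=0$: each user goes to the highest-scoring item, and ties are split evenly. Games are hardmax unless stated otherwise. A game is *rational* if all $c_k\in\mathbb Q^d$. Mixed strategies are Borel probability measures on the sphere.

**Definition 1.** A mixed strategy $\nu$ is an *equilibrium strategy* if $(\nu,\dots,\nu)$ is an NE.

For $n=2$ the game is symmetric and constant-sum, so its NE are exactly the pairs of equilibrium strategies. Our statements therefore cover **all** NE when $n=2$, and the **symmetric** NE when $n=3$.

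An audit measures attributes of items. We use the simplest ones: a *slant* is an affine function $W(s)$ with rational coefficients, such as a linear probe for political leaning. A strategy is *neutral* if $W=0$ almost surely. It is *polarized* if $W=1$ and $W=-1$ each have probability one half.

**Definition 2.** A strategy is *computable* if some algorithm, on input $i$, returns a finitely supported distribution with rational atoms and weights within Wasserstein-1 distance $2^{-i}$ of it.

### 1.2 Related work

The closest work on the model is that of Hron et al. (2023) and Jagadeesan et al. (2023). The latter derive explicit mixed equilibria for special user configurations when production is costly. Later papers study welfare (Yao et al., 2023) and learning dynamics (Dekel et al., 2026; Lovett & Fu, 2026) in related games. Frongillo et al. (2026) construct pure equilibria in a class that includes hardmax exposure games with nonzero users and $n\ge2m$. We study the opposite regime, with few producers and many users.

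Hardmax exposure games resemble Colonel Blotto games, with users as battlefields. From that literature we take the method of first choosing marginal distributions and then coupling them to meet a budget (Gross & Wagner, 1950; Roberson, 2006; Perchet et al., 2022). Our Lemma 1 is an elementary case of the theory of sums of dependent uniform variables (Mao et al., 2019). Recent complexity results give PPAD-hardness for discrete Blotto games that are not two-player zero-sum (Pollatos & Kontogiannis, 2026; Bichler & Ghosh, 2026). Those problems are decidable.

Universality theorems for finite games realize semialgebraic sets (Datta, 2003; Vigeral & Viossat, 2016). Equilibrium problems are also known to be uncomputable when the input contains arbitrary real numbers or computable functions (Pauly, 2009; Richter & Wong, 1999). Here the payoff rule is fixed and the input is a rational matrix.

Our encoding uses three classical ideas: Diophantine representation of recursively enumerable sets (Matiyasevich, 1993), evaluation of polynomials by weighted automata (Salomaa & Soittola, 1978), and the description of refinable functions by matrix products along digit expansions (Daubechies & Lagarias, 1992).

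## 2 Equilibria in hardmax exposure games

This section states the main results and the reduction behind them. Proofs are in Appendix A.

### 2.1 Universal and uncomputable equilibria

Consider a program that enumerates integer vectors $(\alpha_0,\dots,\alpha_J)$, possibly forever. We say that it *presents* the set of $\xi\in[0,1]^J$ satisfying $\alpha_0+\sum_j\alpha_j\xi_j\ge0$ for every enumerated vector.

**Theorem 1.** *Let $n\in\{2,3\}$. From a program presenting a nonempty set $C\subseteq[0,1]^J$, one can compute a rational hardmax exposure game with $n$ producers, and slants $W_1,\dots,W_J$, such that*

$$\big\{(\mathbb E_\nu|W_1|,\dots,\mathbb E_\nu|W_J|):\ \nu\text{ is an equilibrium strategy}\big\}=C .$$

*Under every equilibrium strategy, each $W_j$ has mean zero and almost surely lies in $\{-1,0,1\}$.*

Thus $\mathbb E_\nu|W_j|$ is the fraction of content that takes a side on attribute $j$. In a finite two-player zero-sum game, the attainable vectors of such fractions form a polytope. In an exposure game they can form a disc, or an interval with uncomputable endpoints.

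One could still hope that each particular game has at least one equilibrium with a finite description. This also fails.

**Theorem 2.** *For each $n\in\{2,3\}$, some rational hardmax exposure game with $n$ producers has equilibrium strategies, but no computable one.*

### 2.2 From couplings to games

A *uniform system* is a finite system $Au=b$ of rational linear equations in $u\in\mathbb R^N$. A *solution* is a distribution under which the equations hold almost surely and every coordinate is uniform on $[0,1]$.

**Proposition 1.** *Let $n\in\{2,3\}$. From a uniform system that has a solution, one can compute a rational hardmax exposure game with $n$ producers and $O(N)$ users, and a rational affine map $s\mapsto u(s)$, with two properties.*

1. *The distributions of $u(s)$ under equilibrium strategies are exactly the solutions.*
2. *Up to a known shift, each user's score has density $1$ or $2t$ on $[0,1]$. This distribution is the same under all equilibrium strategies.*

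The users are chosen so that the unit-norm constraint becomes a quadratic budget on scores. Against the intended score distributions, exposure is at most a fixed multiple of the budget spent. We add $\|Au-b\|^2$ to the cost, so that violating the equations wastes budget. This term has zero gradient where the equations hold, which lets us rule out two-producer equilibria with other score distributions.

It remains to show that uniform systems can compute. A fourth-moment identity forces a variable to be a sign, and signs provide discrete labels. The conditional distribution of a label, given a uniform variable, can then be made to obey a recursion on the digits of that variable. Different digit strings check different inputs to a Diophantine equation.

### 2.3 Existence

Theorem 1 of Hron et al. (2023) asserts that a mixed NE always exists. We do not use it, because its hardmax case can fail when there are finitely many users. The softmax case is unaffected. The counterexample below reweights their three-user configuration, and gives a game without a value in the sense of Sion & Wolfe (1957).

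**Proposition 2.** *Place three, two and two users at the vertices of an equilateral triangle inscribed in $S^1$. The two-producer hardmax game has no mixed $\epsilon$-NE for any $\epsilon<1/140$.*

## 3 Limits of pre-deployment audits

An *audit instance* is a game and a slant $W$ produced by Theorem 1 with $J=1$. Every audit instance has an equilibrium strategy. The algorithms below need to work only on these instances.

**Corollary 1.** *Let $n\in\{2,3\}$.*

1. *No algorithm distinguishes audit instances in which every equilibrium strategy is neutral from those in which some equilibrium strategy is polarized.*
2. *No algorithm returns, for every audit instance, a rational number within $1/3$ of $\mathbb E_\nu|W|$ for some equilibrium strategy $\nu$.*

In the second part the auditor may choose which equilibrium to report on.

A natural response is to smooth the game and solve it approximately. For a two-producer audit instance with set $C$, call $\eta>0$ *adequate* if every $\eta$-NE $(\nu_1,\nu_2)$ of the softmax game at temperature $\eta$ has $\mathbb E_{\nu_1}|W|$ within $1/4$ of $C$.

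**Corollary 2.** *For each two-producer audit instance, all sufficiently small $\eta$ are adequate. No algorithm computes an adequate rational $\eta$ from the instance.*

Approximate softmax equilibria can be computed, and their statistics eventually become accurate. The auditor has no general rule for deciding when this has happened.

The type of statistic matters. Hron et al. report both summaries of the best score each user receives and the fraction of items aimed at each user group. In our games, the distribution of each user's best score is explicit by Proposition 1. Statistics of items depend on the joint distribution of scores, and Corollary 1 shows that this knowledge about users need not make them accessible.

## 4 Discussion

We have shown that two creators and finitely many users suffice for universal and uncomputable equilibrium behavior. An audit with a general guarantee must therefore restrict the user population, or take a different target, such as approximate equilibria at a stated temperature and tolerance.

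Our results have limits. The games are high-dimensional and rely on exact relations between the users. They do not address generic populations, or exact equilibria at a fixed positive temperature. We do not treat asymmetric equilibria of three producers, or $n\ge4$. Finally, the embeddings are unconstrained. Whether non-negative embeddings restore decidability remains open.

## References

- M. Bichler and A. Ghosh. The complexity of discrete Colonel Blotto games. arXiv:2612.00487, 2026.
- R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 28, 2003.
- I. Daubechies and J. C. Lagarias. Two-scale difference equations II. *SIAM Journal on Mathematical Analysis*, 23, 1992.
- S. Dekel, O. Madmon, M. Tennenholtz, and O. Kurland. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514, 2026.
- R. Frongillo, M. Hsu, M. Monroe, and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
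- O. Gross and R. Wagner. A continuous Colonel Blotto game. RAND RM-408, 1950.
- J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus, and S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023. arXiv:2206.13102.
- M. Jagadeesan, N. Garg, and J. Steinhardt. Supply-side equilibria in recommender systems. *NeurIPS*, 2023.
- M. Lovett and F. Fu. Learning dynamics of the influencer's game in resource landscapes. arXiv:2611.17148, 2026.
- T. Mao, B. Wang, and R. Wang. Sums of standard uniform random variables. *Journal of Applied Probability*, 56, 2019.
- Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- A. Pauly. How discontinuous is computing Nash equilibria? arXiv:0907.1482, 2009.
- V. Perchet, P. Rigollet, and T. Le Gouic. An algorithmic solution to the Blotto game using multi-marginal couplings. *EC*, 2022.
- V. Pollatos and A. Kontogiannis. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956, 2026.
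- M. K. Richter and K.-C. Wong. Non-computability of competitive equilibrium. *Economic Theory*, 14, 1999.
- B. Roberson. The Colonel Blotto game. *Economic Theory*, 29, 2006.
- A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
- M. Sion and P. Wolfe. On a game without a value. *Contributions to the Theory of Games III*, 1957.
- G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895, 2016.
- F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023.

## A Proofs

**Conventions.** "Uniform" means uniform on $[0,1]$ unless another set is named. We write a.s. for almost surely, a.e. for almost every, and $[t]=\min(1,\max(0,t))$. The natural numbers include $0$.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $\Delta\in[-1,1]$ be a random variable with mean zero. Using additional independent randomness, one can construct six uniform variables with sum $3+\Delta$.*

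*Proof.* Take $V_0$ uniform and independent of $\Delta$. Put $I=\lfloor V_0+\Delta\rfloor$ and $V_1=V_0+\Delta-I$. Then $V_1$ is uniform, so $\mathbb EI=0$. As $I\in\{-1,0,1\}$ a.s., the values $\pm1$ are equally likely.

Draw $V_2$ uniformly from $[\frac12,1]$, $[0,1]$ or $[0,\frac12]$ according as $I=-1$, $0$ or $1$. Both $V_2$ and $V_3=V_2+I/2$ are uniform. The six variables are $V_1,\,1-V_0,\,V_3,\,V_3,\,1-V_2,\,1-V_2$. ∎

**Ellipsoids as strategy spaces.** Let $K\subset\mathbb R^D$ be a solid ellipsoid with rational data and nonempty interior. Let $\ell_1,\dots,\ell_m$ be rational affine functions. Write $K=\{x:(x-x_0)^\top\Sigma^{-1}(x-x_0)\le1\}$. An $LDL^\top$ factorization and the four-square theorem give $\Sigma=HH^\top$ with $H\in\mathbb Q^{D\times4D}$.

The map $x(s)=x_0+Hs$ sends the unit ball onto $K$. Since $H$ has a nontrivial kernel, it also sends the sphere onto $K$. On $\partial K$ it has the right inverse $x\mapsto H^\top\Sigma^{-1}(x-x_0)$. For the user $c_k=H^\top\nabla\ell_k$, the score $\langle c_k,s\rangle$ equals $\ell_k(x(s))$ minus a constant. We may therefore let producers choose points of $K$, ranked by the functions $\ell_k$.

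#### (I) Two producers

Use coordinates $y_{ji}$ for $j\le N$, $i\le3$, and $z_l$ for $l\le12N+4$. Define

$$u_j=\tfrac12\sum_{i=1}^3(1-y_{ji}),\qquad q=\sum_{j,i}y_{ji}^2+\sum_ju_j+\sum_lz_l^2,\qquad Q=q+\|Au-b\|^2 .$$

The users $\ell_k$ are the $m=16N+4$ functions $y_{ji}$, $u_j$, $z_l$. Set $K=\{Q\le m/2\}$. The quadratic $Q$ is strictly convex. The construction below gives more than one point of $K$, so $K$ has nonempty interior.

Put $F_k(t)=[t]$ for the users $u_j$, and $F_k(t)=[t]^2$ for the others. Call a distribution on $K$ *calibrated* if every $\ell_k$ has distribution function $F_k$. Each of the $m$ terms of $q$ is then uniform. Hence $\mathbb Eq=m/2$, and $q\le Q\le m/2$ gives

$$q=Q=m/2\quad\text{and}\quad Au=b\qquad\text{a.s.}\tag{1}$$

So the distribution of $u$ is a solution.

**Every solution extends to a calibrated distribution.** Let $U$ follow the solution. Independently for each $j$, draw $(\pi_{j1},\pi_{j2},\pi_{j3})$ uniformly from the probability simplex, and set $y_{ji}=1-U_j(1-\pi_{ji})$. Then $u_j=U_j$. As $1-\pi_{ji}$ has density $2t$, the pair $(u_j,y_{ji})$ has density

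$$2(1-y)/u^2\quad\text{on}\quad\mathcal T=\{(u,y)\in(0,1)^2:u+y>1\}.\tag{2}$$

Its $y$-marginal is $2y$, as required.

The variable $\Delta=1-\frac1{2N}\sum_j(u_j+\sum_iy_{ji}^2)$ lies in $[-1,1]$ and has mean zero. Apply Lemma 1 $2N$ times, and let $z_1,\dots,z_{12N}$ be the square roots of the resulting variables. The last four coordinates are *spare*. They equal $\sqrt V,\sqrt{1-V},\sqrt{V'},\sqrt{1-V'}$ for fresh independent uniform $V,V'$. Now

$$Q=q=(2N-2N\Delta)+2N(3+\Delta)+2=m/2 .$$

This gives a calibrated distribution. Fix one constructed in this way and call it $\mu$.

**Calibrated distributions are equilibrium strategies.** Against one of them, the point $x$ receives $\frac1m\sum_kF_k(\ell_k(x))$. We have

$$y^2-[y]^2\ge2(y-1)_++(-y)_+^2,\qquad u_j-[u_j]\ge(u_j-1)_+-\tfrac12\sum_i(y_{ji}-1)_+ .$$

Applying the first inequality to all coordinates and summing gives

$$\sum_kF_k(\ell_k(x))\le q(x)\le m/2\qquad(x\in K).\tag{3}$$

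Equality in the first inequality of (3) requires every $\ell_k(x)\in[0,1]$. By (3), no deviation earns more than $1/2$.

**Equilibrium strategies are calibrated.** For a distribution $\nu$ on $K$, put $G_k(t)=\nu(\ell_k<t)$ and $\Pi_\nu(x)=\sum_kG_k(\ell_k(x))$. Ties can only add utility, so an equilibrium strategy satisfies the hypothesis of the next lemma.

**Lemma 2.** *If $\Pi_\nu\le m/2$ on $K$, then $\nu$ is calibrated.*

*Proof.* Scores under $\mu$ have no atoms, so $\int\Pi_\nu\,d\mu+\int\Pi_\mu\,d\nu=m$. Both integrands are at most $m/2$, so each equals $m/2$ a.s. The equality case of (3) shows that $G_k=1$ on $(1,\infty)$.

Monotone functions are differentiable a.e. Hence there is a $\sigma$-compact set $\Omega$ of full $\mu$-measure on which (1) holds, $\Pi_\nu=m/2$, and every $G_k$ has a finite derivative at $\ell_k(x)\in(0,1)$.

*Step 1: each $G_k$ is locally Lipschitz on $(0,\infty)$.* Starting from $x\in\Omega$, we can raise $\ell_k$ by $h\in(0,1]$ while lowering at most one other score $\ell_{k'}$, by at most $2h$:

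- for the user $y_{ji}$, raise that coordinate, with $\ell_{k'}=u_j$;
- for the user $u_j$, lower $\ell_{k'}=y_{j1}$ by $2h$;
- for the user $z_l$, raise that coordinate, and omit $k'$ below.

This increases $Q$ by at most $Lh$, where $L$ depends only on the game. Choose a spare coordinate $z$ that is independent of $(\ell_k,\ell_{k'})$ under $\mu$. If $Lh\le z^2$, lowering $z$ by $Lh/z$ reduces $Q$ by at least $Lh$ and returns us to $K$. Since $x$ maximizes $\Pi_\nu$ on $K$,

$$G_k(\ell_k+h)-G_k(\ell_k)\le G_{k'}(\ell_{k'})-G_{k'}(\ell_{k'}-2h)+G_z(z)-G_z(z-Lh/z).$$

By differentiability, the right side is at most $L'h$ for $h\le h_0$. Here $L'$ and $h_0>0$ depend only on $(\ell_{k'},z)$.

Fix $\delta\in(0,1)$. By (2) and Fubini's theorem, we can fix $\ell_{k'}>1-\delta$ and $z$ so that this bound holds for a.e. value of $\ell_k$ in $(\delta,1)$. As $G_k$ is monotone, it is Lipschitz on $(\delta,1]$ and has no jump at $1$. This proves the claim, and shows that $G_k(1)=1$.

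*Step 2: derivatives.* At $x\in\Omega$ we have $\nabla Q=\nabla q\ne0$. The Lagrange condition gives $\nabla\Pi_\nu=\kappa(x)\nabla q$, that is,

$$G_{z_l}'(z_l)=2\kappa z_l,\qquad G_{y_{ji}}'(y_{ji})-2\kappa y_{ji}=\tfrac12\big(G_{u_j}'(u_j)-\kappa\big).$$

By the first equation, $\kappa$ is a function of each of two independent spare coordinates. It is therefore a.s. constant.

The second equation now equates a function of $y$ with a function of $u$, a.e. on $\mathcal T$. This triangle is the union of the pairwise overlapping rectangles $(\delta,1)\times(1-\delta,1)$. So both functions equal a constant $\gamma_j$ a.e. Integrating from $1$, as Step 1 permits, we get for $0<t\le1$

$$\begin{aligned}G_{z_l}(t)&=1-\kappa(1-t^2),\\ G_{y_{ji}}(t)&=1-\kappa(1-t^2)-\gamma_j(1-t),\\ G_{u_j}(t)&=1-(\kappa+2\gamma_j)(1-t).\end{aligned}$$

*Step 3: constants.* Sum these expressions at a point of $\Omega$, using $\sum_i(1-y_{ji})=2u_j$ and $q=\Pi_\nu=m/2$. The result is

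$$(1-\kappa)\,m/2=2\sum_j\gamma_j .$$

Non-negativity of the $G_k$ near $0$ gives $\kappa\le1$ and $2\gamma_j\le1-\kappa$. Since $m/2>N$, it follows that $\kappa=1$. The $\gamma_j$ are then non-positive with sum zero, so they vanish. Hence $G_k=F_k$. ∎

#### (II) Three producers

Use coordinates $x=(u_1,\dots,u_N,z_1,\dots,z_{12N})$, with one user for each of the $m=13N$ coordinates. Let

$$K=\{x:\|x\|^2+\|Au-b\|^2\le m/3\}.$$

Call a distribution on $K$ calibrated if all coordinates are uniform. As in (1), it lies on $\partial K$ and satisfies $Au=b$ a.s.

Conversely, let $u$ follow a solution, and put $\Delta=\frac13-\|u\|^2/N$. We build $N$ groups of twelve numbers. In each group, six come from Lemma 1. The other six are $Vt_i^2$ and $(1-V)t_i^2$ for $i=1,2,3$, where $V$ is uniform and $t$ is independent and uniform on $S^2$. These six have sum $1$. Each has density $v^{-1/2}-1$, because $|t_i|$ is uniform.

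Exchange the two sextuples according to a fair coin. All twelve numbers then have density $\frac12v^{-1/2}$, so their square roots are uniform. Take these square roots as the $z_l$. Then $\|x\|^2=N(\frac13-\Delta)+N(4+\Delta)=m/3$, and we obtain a calibrated distribution $\mu$.

Against two calibrated opponents, $x$ receives $\frac1m\sum_k[x_k]^2\le\frac13$. So calibrated distributions are equilibrium strategies.

Finally, let $\nu$ be any equilibrium strategy, with marginal distribution functions $G_k$. Deviating to $\mu$ is not profitable, and $\nu$ is supported on $K$. These facts give, respectively,

$$\sum_k\int_0^1G_k^2\,dt\le\frac m3,\qquad\sum_k\int_0^12t(1-G_k)\,dt=\mathbb E_\nu\sum_k[x_k]^2\le\frac m3 .$$

Adding them yields $\sum_k\int_0^1(G_k-t)^2\,dt\le0$. Thus $\nu$ is calibrated, and Proposition 1 is proved. ∎

### A.2 Computing with uniform systems

Suppose that finitely many rational linear forms $f_j(X)$ are required to be uniform on $[-1,1]$, and that they jointly determine the vector $X$. This is a uniform system in the variables $u_j=(1+f_j)/2$, whose equations are the linear dependencies among the forms. The vector $X$ is a rational affine function of $u$.

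**Lemma 3 (signs).** *Suppose that*

$$T,\qquad(T\pm S_i)/2,\qquad(T\pm2S_i\pm S_j)/4$$

*are uniform on $[-1,1]$, for all distinct $i,j\in\{1,2,3,4\}$ and all choices of signs. Then $S_i^2=1$ a.s. for every $i$. Conversely, independent fair signs $S_i$ and an independent $T$ uniform on $[-1,1]$ meet these requirements.*

*Proof.* The converse is immediate. Call that example the model.

In any solution, averaging $\mathbb E(T\pm S_i)^2$ over the sign gives $\mathbb ES_i^2=1$. Put $R_i=S_i^2-1$. Let $\beta,\gamma,\delta$ be the averages of $\mathbb ER_i^2$, $\mathbb ER_iR_j$ and $\mathbb ER_iT^2$ over indices $i\ne j$. These are the average excesses of $\mathbb ES_i^4$, $\mathbb ES_i^2S_j^2$ and $\mathbb ES_i^2T^2$ over their values in the model.

The listed forms have the same fourth moments as in the model. Averaging over signs and indices gives

$$\beta+6\delta=0,\qquad17\beta+24\gamma+30\delta=0 .$$

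Thus $\gamma=-\beta/2$, and $0\le\mathbb E(\sum_iR_i)^2=4\beta+12\gamma=-2\beta$. Since $\beta\ge0$, all $R_i$ vanish a.s. ∎

A *labelled system* consists of a finite set of labels $\omega$, finitely many real unknowns $t_j$, and a finite list of *forms*

$$f=f_0(\omega)+\sum_ja_jt_j$$

with rational data. Every $t_j$ must be on the list. A solution is a distribution of $(\omega,t)$ under which every form is uniform. A *label bit* is a $\{0,1\}$-valued function of the label.

**Lemma 4 (labels).** *From a labelled system one can compute a uniform system and a map that carries its solutions onto the solutions of the labelled system. Under this map, every form and every label bit is a.s. the absolute value of a rational affine function of $u$ with mean zero. These functions can be computed.*

*Proof.* Introduce unknowns $Y_\omega$ and $X_j$, and put $\sigma=\sum_\omega Y_\omega$. Use separate copies of Lemma 3, with fresh $S_2,S_3,S_4,T$, to force $\sigma$ and each $\sigma-2Y_\omega$ to be a sign. For every form $f$, put

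$$\hat f=\sum_\omega f_0(\omega)Y_\omega+\sum_ja_jX_j ,$$

and require $\hat f$ and $\sigma-\hat f$ to be uniform on $[-1,1]$. The required forms determine all unknowns linearly. In particular, all unknowns have mean zero.

In a solution, each $Y_\omega$ lies in $\{0,\sigma\}$. Their sum is $\sigma$, so exactly one is nonzero. Let its index be the label, and set $t_j=\sigma X_j$. Then $\hat f=\sigma f$. The bounds $|f|\le1$ and $|1-f|\le1$ give $f\in[0,1]$, so $f=|\hat f|$ is uniform. A label bit $o$ equals $|\sum_\omega o(\omega)Y_\omega|$.

Conversely, take a solution of the labelled system and an independent fair sign $\sigma$. Put $Y_\omega=\sigma\mathbf 1\{\text{label}=\omega\}$ and $X_j=\sigma t_j$. Each $\sigma-2Y_\omega$ is a fair sign. Independent auxiliary variables complete the solution. ∎

**Lemma 5 (conditional constraints).** *Let $f$ be a listed form and $\varphi$ a rational-valued function of the label. One can compute a larger labelled system whose solutions project exactly onto the original solutions that satisfy $\mathbb E[\varphi\mid f]\ge0$ a.s.*

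*Proof.* Rescale $\varphi$ to be integer-valued, with $|\varphi|\le B$ for an integer $B\ge1$. The new labels are the pairs $(\omega,\chi)$ with $\chi\in\{0,1\}^{2B}$ and $\sum_i\chi_i\le B+\varphi(\omega)$. Add the forms $(\chi_i+f)/2$. Such a form is uniform exactly when $\mathbb E[\chi_i\mid f]=\frac12$. Summing over $i$ gives $\mathbb E[\varphi\mid f]\ge0$.

Conversely, choose a uniformly random set of $B+\varphi(\omega)$ indices. Retain each with probability $B/(B+\mathbb E[\varphi\mid f])$, and let $\chi$ indicate the retained indices. Then $\mathbb E[\chi_i\mid f]=\frac12$. ∎

We impose equalities as pairs of inequalities.

Fix a base $p\ge2$ and rational polyhedra $\Gamma_0,\dots,\Gamma_{p-1}\subseteq\mathbb R^{2D}$. Call a measurable $g:[0,1]\to[0,1]^D$ *admissible* if

$$\Big(g(\theta),\,g\big(\tfrac{\theta+a}p\big)\Big)\in\Gamma_a\quad\text{for every digit }a\text{ and a.e. }\theta .$$

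**Lemma 6 (recursion).** *One can compute a labelled system with a form $v$, a vector $h$ of label bits, and a label bit $\iota$, such that the functions $g(\theta)=\mathbb E[h\mid v=\theta]$ arising from solutions are exactly the admissible functions, up to null sets. In every solution, $2p\,\mathbb E[\iota h]$ is the average of $g$ over $[0,1/p)$.*

*Proof.* Start with labels $(\delta,a,h)\in\{0,1\}\times\{0,\dots,p-1\}\times\{0,1\}^D$ and unknowns $v,v'$. The forms are $v$, $v'$ and

$$\theta=\frac{p(v+v')-a}{p+1},\qquad\theta'=\delta+\frac{p(v-v')+(1-2\delta)a}{p-1}.$$

Use Lemma 5 to impose the following.

1. The bit $\delta$ is fair conditionally on each one of the four forms.
2. The pair $(\delta,a)$ is uniformly distributed conditionally on $\theta$.
3. $\mathbb E[(1-2\delta)h\mid v]=0$.
4. For each digit $a_0$ and each inequality $\langle\beta,g\rangle+\langle\beta',g'\rangle+\gamma\ge0$ defining $\Gamma_{a_0}$,
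$$\mathbb E\big[2\,\mathbf 1_{\{\delta=0\}}\langle\beta,h\rangle+2p\,\mathbf 1_{\{\delta=1,\,a=a_0\}}\langle\beta',h\rangle+\gamma\ \big|\ \theta\big]\ge0 .$$

By condition 1, all four forms remain uniform given $\delta$. By their definitions,

$$2pv=(p+1)\theta+(p-1)\theta'\ \text{ if }\delta=0,\qquad 2pv'=(p+1)\theta+(p-1)(1-\theta')\ \text{ if }\delta=1 .$$

If a proper convex combination of two uniform variables is uniform, comparing second moments shows that the two are a.s. equal. Therefore

$$(v,v')=\big(\theta,\tfrac{\theta+a}p\big)\ \text{ if }\delta=0,\qquad(v,v')=\big(\tfrac{\theta+a}p,\theta\big)\ \text{ if }\delta=1.\tag{4}$$

Conditions 1 and 3 give $\mathbb E[h\mid v,\delta]=g(v)$. When $\delta=1$, the value $v$ and the pair $(\theta,a)$ determine each other a.s. Hence

$$\mathbb E[h\mid\theta,\delta=0]=g(\theta),\qquad\mathbb E[h\mid\theta,a,\delta=1]=g\big(\tfrac{\theta+a}p\big).$$

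In view of condition 2, condition 4 says exactly that $g$ is admissible. The last claim holds with $\iota=\mathbf 1\{\delta=1,a=0\}$.

Conversely, let $g$ be admissible. Draw $\theta,\delta,a$ independently and uniformly, define $(v,v')$ by (4), and draw $h$ with conditional mean $g(v)$. Then $\theta'$ equals $\theta$ if $\delta=0$, and $1-\theta$ if $\delta=1$. All four forms are uniform given $\delta$, and conditions 1–4 hold. ∎

We next use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). From a program enumerating a set $E\subseteq\mathbb N^i$, one can compute an integer polynomial $P$ such that $x\in E$ if and only if $P(x,y)=0$ for some tuple $y$ of natural numbers.

**Lemma 7 (encoding).** *Suppose a program, on each input $e\in\mathbb N$, presents a set $C_e\subseteq[0,1]^J$. One can compute a base $p$, polyhedra $\Gamma_a$, a rational $\lambda>0$, a choice of $J$ coordinates $Z$ of $g$, and rational intervals $I_e$ of positive length with $I_0=[0,1/p)$, such that:*

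1. *every admissible $g$ has $\lambda^{-e}Z(\theta)\in C_e$ for every $e$ and a.e. $\theta\in I_e$;*
2. *for any sequence $\xi^e\in C_e$, some admissible $g$ has $Z=\lambda^e\xi^e$ on $I_e$ for every $e$.*

*Proof.* Put $\alpha_j(w)=w_{2j+1}-w_{2j+2}$ for $0\le j\le J$. The quoted theorem gives $r\ge2J+2$ and an integer polynomial $P(e,w)$ such that the vectors enumerated on input $e$ are exactly the $\alpha(w)$ with $w\in\mathbb N^r$ and $P(e,w)=0$. Define

$$R(e,w)=P(e,w)^2\sum_iw_i+\alpha_0(w).$$

For $\xi\in[0,1]^J$,

$$\xi\in C_e\iff R(e,w)+\sum_{j=1}^J\alpha_j(w)\xi_j\ge0\ \text{ for all }w\in\mathbb N^r.\tag{5}$$

Indeed, zeros of $P$ give the enumerated inequalities. Elsewhere $P^2\ge1$, and the inequality follows from $\sum_{j\ge0}|\alpha_j(w)|\le\sum_iw_i$.

Take $p=r+2$, with digits $0,1,\dots,r$ and $\star=r+1$. For $1\le a\le r$, let $T_a$ act on $(e,w)$ by adding one to $w_a$. Let $T_\star(e,w)=(e+1,0)$. Choose an integer $\rho\ge\max(1,\deg R)$, put $\lambda=2^{-\rho}$, and let $\mathbf m(e,w)$ list all monomials of degree at most $\rho$. There are integer matrices $L_a$ with $\mathbf m\circ T_a=L_a\mathbf m$, and an integer vector $\mathbf r$ with $R=\langle\mathbf r,\mathbf m\rangle$.

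The coordinates of $g$ are a vector $M$ indexed by the monomials, and numbers $Z_{ji}$ for $1\le j\le J$, $0\le i\le r$. Write $M_0$ for the coordinate of the constant monomial, and $Z=(Z_{j0})_j$. The polyhedron $\Gamma_a$ imposes the following on a pair $(g,g')$.

| Digit | Conditions |
|---|---|
| $a=0$ | $M'=\mathbf m(0,0)$, and $Z'_{ji}=0$ for $i\ge1$ |
| $a=\star$ | $M'=\lambda L_\star M$, and $Z'_{ji}=0$ for $i\ge1$ |
| $1\le a\le r$ | $M'=\lambda L_aM$, and $Z'_{ji}=\lambda(Z_{ji}+\mathbf 1_{\{i=a\}}Z_{j0})$ for $i\ge0$ |

Every $\Gamma_a$ also imposes

$$Z_{j0}\le M_0\ \text{ for all }j,\qquad\langle\mathbf r,M\rangle+\sum_{j=1}^J(Z_{j,2j+1}-Z_{j,2j+2})\ge0.\tag{6}$$

Let $I_e$ consist of the numbers whose base-$p$ expansion starts with $e$ copies of $\star$ followed by $0$. The map $\theta\mapsto(\theta+a)/p$ prepends the digit $a$.

*Part 1.* There are countably many digit strings. So for a.e. $\theta$, the conditions hold at every point obtained from $\theta$ by removing or prepending digits. For such $\theta\in I_e$, the first two rows give $M=\lambda^e\mathbf m(e,0)$ and $Z_{ji}=0$ for $i\ge1$. By (6), $\xi=\lambda^{-e}Z(\theta)$ lies in $[0,1]^J$.

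Given $w\in\mathbb N^r$, prepend $w_a$ copies of each digit $a\in\{1,\dots,r\}$. By the third row, the resulting point has

$$M=\lambda^l\mathbf m(e,w),\qquad Z_{j0}=\lambda^l\xi_j,\qquad Z_{ji}=\lambda^lw_i\xi_j\quad(i\ge1),\tag{7}$$

where $l=e+\sum_aw_a$. At this point, (6) gives the inequality in (5) for $w$. Hence $\xi\in C_e$.

*Part 2.* A.e. $\theta$ has a first zero digit. Let $a_1,\dots,a_l$ be the digits before it, and put $(e,w)=T_{a_1}\circ\dots\circ T_{a_l}(0,0)$. Define $g(\theta)$ by (7), with this $l$ and with $\xi=\xi^e$. All entries of $(e,w)$ are at most $l\le2^l$, so $g$ takes values in the unit cube. The conditions in the table hold by construction, and (6) follows from (5). On $I_e$ we have $l=e$ and $Z=\lambda^e\xi^e$. ∎

### A.3 Main statements

Fix disjoint recursively enumerable sets $E_0,E_1\subseteq\mathbb N$ that no decidable set separates. For example, $E_i$ can be the set of programs that output $i$ when run on their own code. Define

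$$C_e^*=\{0\}\ \text{ if }e\in E_0,\qquad C_e^*=\{1\}\ \text{ if }e\in E_1,\qquad C_e^*=[0,1]\ \text{ otherwise}.$$

One program presents all these sets. On input $e$, it emits $\xi\le0$ if $e$ appears in $E_0$, and $\xi\ge1$ if $e$ appears in $E_1$.

**Proof of Theorem 1.** Apply Lemma 7 with $C_e=C$ for all $e$, and then Lemma 6. Let $h_j$ be the label bit for the coordinate $Z_{j0}$. Add label bits $o_1,\dots,o_J$ and a fresh unknown $t$. By Lemma 5, impose

$$\mathbb E[o_j-2p\,\iota h_j\mid t]=0\quad\text{for all }j .$$

In any solution, $(\mathbb Eo_j)_j$ is the average of $Z$ over $I_0$. This lies in $C$, because $C$ is closed and convex.

Every $\xi\in C$ occurs. Take $\xi^e=\xi$ in Lemma 7, and draw $t$ and the $o_j$ independently of everything else, with $\mathbb Eo_j=\xi_j$. In particular, the system has a solution.

Now apply Lemma 4 and Proposition 1. They give a rational game and slants $W_j$ such that, under every equilibrium strategy, $W_j$ has mean zero and $|W_j|=o_j$ a.s. Equilibrium strategies map onto the solutions of the labelled system, so the attainable vectors are exactly $C$. ∎

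**Proof of Theorem 2.** Apply Lemma 7 to the family $(C_e^*)$, followed by Lemma 6, Lemma 4 and Proposition 1. Every $C_e^*$ is nonempty, so the resulting game has an equilibrium strategy.

Let $\psi_e\ge0$ be the symmetric tent function on $I_e$ with integral $\lambda^{-e}$. By Lemma 4, there are slants $W,W'$ with $|W|=h_1$ and $|W'|=v$ a.s. under every equilibrium strategy $\nu$. Put $\phi_e=|W|\,\psi_e(|W'|)$. Then

$$\int\phi_e\,d\nu=\int_0^1Z(\theta)\psi_e(\theta)\,d\theta\in C_e^* .$$

From $e$ we can compute $\phi_e$ and a Lipschitz bound for it on the sphere. If $\nu$ were computable, we could evaluate this integral to within $1/4$. Comparing the result with $1/2$ would define a decidable set that separates $E_0$ from $E_1$, a contradiction. ∎

**Proof of Corollary 1.** For part 1, given a Turing machine, emit $\xi\le0$ if it halts, and apply Theorem 1. If it halts, then $C=\{0\}$ and every equilibrium strategy is neutral. Otherwise $1\in C$, and the corresponding strategy is polarized because $\mathbb EW=0$. Distinguishing the two cases would decide the halting problem.

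For part 2, run the supposed algorithm on the instance built from $C_e^*$. Its output is at most $1/3$ for $e\in E_0$, and at least $2/3$ for $e\in E_1$. It halts for every $e$, so it separates the two sets. ∎

**Proof of Corollary 2.** In an $\eta$-NE, producer 1 earns at least $\frac12-\eta$, since she could copy her opponent's mixed strategy. So producer 2 earns at most $\frac12+\eta$, and no item earns more than $\frac12+2\eta$ against $\nu_1$.

Take any sequence of such strategies $\nu_1$ with $\eta\to0$, and pass to a subsequence with weak limit $\nu$. For $\delta>0$, a score advantage greater than $\delta$ wins a user with probability at least $(1+\exp(-\delta/\eta))^{-1}$, which tends to $1$. The portmanteau theorem for open sets therefore gives

$$\frac1m\sum_k\nu\{s':\langle c_k,s-s'\rangle>\delta\}\le\frac12\quad\text{for every }s .$$

Letting $\delta\downarrow0$ gives the hypothesis of Lemma 2. So $\nu$ is an equilibrium strategy, and $\mathbb E_\nu|W|\in C$. Since $|W|$ is continuous, no sequence of inadequate values can tend to zero.

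Given a rational $\eta>0$, we can compute an $\eta$-NE at temperature $\eta$. The payoffs have a computable Lipschitz bound, so it suffices to take a fine net of rational points on the sphere, round the payoffs, and solve the resulting matrix game by linear programming. An algorithm for an adequate $\eta$ would thus contradict part 2 of Corollary 1. ∎

**Proof of Proposition 2.** Let $c_0$ be the vertex with three users, and $c_1,c_2$ the other two. Define the *margin* as the number of users won minus the number lost. Utility is then $\frac12+\text{margin}/14$. Consider three replies:

- $\mu_0$ plays $c_0$;
- $\mu_1$ plays $c_1$ or $c_2$ with equal probability;
- $\mu_2$ plays, with equal probability, one of the two points on the short arc $c_1c_2$ at angle $\delta$ from an endpoint.

Against a fixed opposing item, their expected margins have the following limits as $\delta\downarrow0$.

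| Opposing item | $c_0$ | $c_1$ or $c_2$ | inside arc $c_1c_2$ | inside another arc |
|---|---|---|---|---|
| $\mu_0$ | $0$ | $1$ | $-1$ | $3$ |
| $\mu_1$ | $-1$ | $0$ | $3$ | $-1$ |
| $\mu_2$ | $1$ | $-3$ | $3$ | $-1$ |

The mixture $(7\mu_0+\mu_1+2\mu_2)/10$ has limiting margins $\frac1{10},\frac1{10},\frac2{10},\frac{18}{10}$. By bounded convergence, the supremum of the utility attainable against any mixed strategy is at least $\frac12+\frac1{140}$. In every profile some producer earns at most $\frac12$, and can therefore gain more than any $\epsilon<\frac1{140}$. ∎
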